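# Sharp spectral bounds for decomposition-based block preconditioners in half-quadratic restoration of images with sparse edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method for additive half-quadratic image restoration leads to two-by-two block systems whose diagonal weights are very small at image edges. Spectral bounds expressed through the smallest weight then deteriorate. For decomposition-based block preconditioners we prove bounds that depend on where the small weights lie. We assume a finitely supported blur kernel with nonzero sum and periodic boundary conditions. If the small weights occupy a fraction at most $c/\log^2(2\ell)$ of every $\ell\times\ell$ window, the smallest weight can be replaced by a quantity determined by the blur symbol on line segments of length $1/\ell$. Unless the symbol vanishes on a whole line, this bounds the condition number independently of the image size and of the smallest weight. For large $\ell$ and large images, the bound is optimal in the worst case up to a constant factor, for every such kernel and among all translation-invariant Schur complement approximations. For first-order differences, a companion bound treats nonnegative separable kernels under a row and column sparsity condition. The main tool is an uncertainty inequality for sublevel sets of bivariate trigonometric polynomials.

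*Keywords:* Half-quadratic regularization; Image restoration; Newton method; Block preconditioner; Spectral bounds; Uncertainty principle

## 1. Introduction

An $n\times n$ image $x$ is to be recovered from $b=Ax+\eta$, where $A$ is a spatially invariant blur and $\eta$ is noise. Edge-preserving methods minimize
$$\|Ax-b\|_2^2+\beta\sum_i\phi\big((Gx)_i\big),$$
with $\beta>0$, a difference matrix $G$ and a convex potential $\phi$. The additive half-quadratic formulation [1,2] writes $\phi(t)=\min_s\{\tfrac12(t-s)^2+\psi(s)\}$ and minimizes
$$\|Ax-b\|_2^2+\beta\sum_i\Big(\tfrac12\big((Gx)_i-v_i\big)^2+\psi(v_i)\Big)$$
over $x$ and $v$. Each Newton step requires a linear solve with the Hessian
$$
H=\begin{bmatrix}2A^TA+\beta G^TG&-\beta G^T\\-\beta G&\beta(I+D)\end{bmatrix}
=\begin{bmatrix}H_{11}&H_{12}\\H_{21}&H_{22}\end{bmatrix},
\tag{1.1}
$$
where $D=\operatorname{diag}(d_i)$ and $d_i=\psi''(v_i)\ge0$. Put $w(d)=d/(1+d)$. When $v$ is optimal for $x$, we have $w(d_i)=\phi''((Gx)_i)$, so the small $d_i$ mark the edges of $x$.

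Bai, Huang and Ng [3] solved these systems by the preconditioned conjugate gradient (PCG) method with a modified block SSOR preconditioner. Huang and Lu [4] built two preconditioners from block decompositions of $H$ and established eigenvector properties and spectral bounds. Later constructions use a Taylor expansion of the inverse Schur complement [5] or a restrictive preconditioner [6]. For diffusion equations, individual preconditioned eigenvalues have been related to coefficient values [7].

The standard spectral estimate compares $D$ with multiples of the identity, and gives a condition number bound of the order of the contrast $d_{\max}/d_{\min}$. This ratio can be enormous. If the blur symbol has a zero, however, no estimate that ignores the positions of the $d_i$ can do better in general (Remark 3.9).

The main contribution of this paper is a spectral bound that uses those positions (Theorem 3.5), together with a matching worst-case lower bound (Theorem 3.8). Here is one consequence, for a periodic blur whose kernel has finite support and nonzero sum. Let $p$ be the largest order to which the blur symbol vanishes along a straight line, and assume $p<\infty$. Suppose that, for some $t\ge1$, $\alpha>0$ and all $k$, the pixels carrying an entry $d_i<\tau$ fill a fraction at most $(t/k)^\alpha$ of every $k\times k$ window. Edge curves of width about $t$ correspond to $\alpha=1$. Then a decomposition-based preconditioner $P$ satisfies
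$$
\kappa(P^{-1}H)\le 4+3/\tau+C\beta\,t^{2p},\tag{1.2}
$$
where $\kappa=\lambda_{\max}/\lambda_{\min}$ and $C$ depends only on the kernel, the difference stencils and $\alpha$. The entries on the edges may be arbitrarily small, or zero.

The proof rests on an uncertainty inequality (Theorem 3.4). The use of such inequalities in signal recovery goes back to [8,9]. The closest results concern spectra on or near a fixed curve or manifold [10–12]. Polynomial sublevel sets occur in the decoupling theory of [13], and spatial weights of bounded complexity are studied in [14]. We use Fefferman's bilinear estimate [15] with a Whitney decomposition, as in [16,17]. What we need in addition is an inequality on the finite grid that is uniform over all sublevel sets of a given degree, including singular and nearly flat ones.

Section 2 describes the preconditioners. Section 3 contains the spectral analysis, Section 4 gives examples, and Section 5 concludes.

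## 2. Decomposition-based block preconditioners

Pixels are indexed by $\mathbb Z_n^2$. For a stencil $a$, write $\hat a(\xi)=\sum_j a_je^{-\mathrm ij\cdot\xi}$. We make two assumptions.

* $A$ is periodic convolution with a real kernel $a$ supported in $[-\rho,\rho]^2$, where $\rho\ge1$, and $\hat a(0)\ne0$.
* $G$ is obtained by stacking periodic convolutions $G_1,\dots,G_q$ with fixed finite real stencils $g_\nu$, and $g=\sum_\nu|\hat g_\nu|^2$ vanishes exactly on $2\pi\mathbb Z^2$.

The second assumption covers the usual first- and second-order differences. Together they make $H_{11}$ positive definite. We write $m=2|\hat a|^2$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\rho$ and the stencils $g_\nu$.

The Hessian has the two decompositions
$$H=\mathbf U\operatorname{diag}(S_1,H_{22})\mathbf U^T=\mathbf L\operatorname{diag}(H_{11},S_2)\mathbf L^T,$$
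where
$$
\mathbf U=\begin{bmatrix}I&H_{12}H_{22}^{-1}\\0&I\end{bmatrix},\qquad
\mathbf L=\begin{bmatrix}I&0\\H_{21}H_{11}^{-1}&I\end{bmatrix}.
$$
With $w_i=w(d_i)$ and $W=\operatorname{diag}(w_i)$, the Schur complements are
$$S_1=2A^TA+\beta G^TWG,\qquad S_2=H_{22}-H_{21}H_{11}^{-1}H_{12}.$$
The quadratic form of $H$ is
$$
Q(u,y)=2\|Au\|^2+\beta\|Gu-y\|^2+\beta y^*Dy,\tag{2.1}
$$
and $u^*S_1u=\min_yQ(u,y)$, $y^*S_2y=\min_uQ(u,y)$.

Replacing the variable diagonals by scalars $\omega,\bar d>0$ gives
$$
\hat S_1=2A^TA+\beta\omega G^TG,\qquad \hat S_2=\beta(1+\bar d)I-H_{21}H_{11}^{-1}H_{12},\tag{2.2}
$$
and the preconditioners
$$
P_1=\mathbf U\operatorname{diag}(\hat S_1,H_{22})\mathbf U^T,\qquad P_2=\mathbf L\operatorname{diag}(H_{11},\hat S_2)\mathbf L^T.\tag{2.3}
$$
Each can be applied in $O(n^2\log n)$ operations by fast Fourier transforms. The decomposition approach is that of [4]. We fix the approximations (2.2) for definiteness; Corollary 3.6 applies to any symmetric positive definite preconditioner.

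The eigenvector structure is standard.

**Proposition 2.1.** *The matrix $P_1^{-1}H$ has the eigenvalue $1$ with eigenvectors $(0,y)$. Its other $n^2$ eigenvalues solve $S_1u=\lambda\hat S_1u$, with eigenvectors $(u,(I+D)^{-1}Gu)$.*

*The matrix $P_2^{-1}H$ has the eigenvalue $1$ with eigenvectors $(u,0)$. Its other $qn^2$ eigenvalues solve $S_2y=\lambda\hat S_2y$, with eigenvectors $(\beta H_{11}^{-1}G^Ty,y)$.*

**Proof.** We have $P_1^{-1}H=\mathbf U^{-T}\operatorname{diag}(\hat S_1^{-1}S_1,I)\mathbf U^T$ and $P_2^{-1}H=\mathbf L^{-T}\operatorname{diag}(I,\hat S_2^{-1}S_2)\mathbf L^T$. ∎

## 3. Spectral analysis

Extend a set $E\subset\mathbb Z_n^2$ periodically to $\mathbb Z^2$, and let $\theta_E(k)$ be the largest fraction of a $k\times k$ window that it occupies. For an integer $\ell\ge1$, define
$$
\Theta_E(\ell)=\sum_{j\ge0,\ 2^j\le8\ell}\theta_E(2^j\ell)^{1/2}.
$$

### 3.1. An uncertainty inequality

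In this subsection $\langle f\rangle$ is the mean of $f$ over $\mathbb Z_n^2$, and $\|f\|^2=\langle|f|^2\rangle$. Let $\Gamma=(2\pi/n)\mathbb Z^2$. We say that $f$ has *spectrum in* $U\subset\mathbb R^2$ if it is a linear combination of the functions $e^{\mathrm i\xi\cdot x}$ with $\xi\in\Gamma\cap U$.

The first lemma is a form of the large sieve; compare [9].

**Lemma 3.1.** *If $f$ has spectrum in an axis-parallel square of side $K/k$, then*
$$\langle1_E|f|^2\rangle\le4(1+K^2)^2\,\theta_E(k)\,\|f\|^2.$$
*The analogous statement in one dimension holds with the constant $2(1+K^2)$.*

**Proof.** After a modulation, the spectrum lies in $[-K/k,K/k]^2$. On such functions the forward differences $\Delta_1,\Delta_2$ have norm at most $K/k$. On $k$ consecutive points of a line,
$$\max|f|^2\le\frac2k\sum\big(|f|^2+k^2|\Delta f|^2\big).$$
Applying this in both directions on a $k\times k$ window gives
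$$\max|f|^2\le\frac4{k^2}\sum\big(|f|^2+k^2|\Delta_1f|^2+k^2|\Delta_2f|^2+k^4|\Delta_1\Delta_2f|^2\big).$$
The mean of $1_E|f|^2$ on the window is at most $\theta_E(k)\max|f|^2$. Now average over all positions of the window. In one dimension, use the first inequality alone. ∎

**Lemma 3.2.** *Let $U,V\subset[-\pi,\pi]^2$, and let $R\subset[-3/k,3/k]^2$ be a closed parallelogram centred at $0$. Suppose that*
$$
\xi,\xi'\in U,\quad \eta,\eta'\in V,\quad(\xi-\xi')-(\eta-\eta')\in4R
\quad\Longrightarrow\quad\xi-\xi'\in KR.\tag{3.1}
$$
*If $f_1$ and $f_2$ have spectra in $U$ and $V$, respectively, then*
$$\langle1_E|f_1f_2|\rangle\le C_K\,\theta_E(k)^{1/2}\|f_1\|\|f_2\|,$$
*where $C_K$ depends only on $K$.*

**Proof.** Let $M=|\Gamma\cap R|\ge1$. A translate of $R/2$ contains at most $M$ points of $\Gamma$, since their differences lie in $R$. Hence a translate of $tR$ contains at most $\lceil2t\rceil^2M$ such points.

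Put $\chi(x)=\sum_{\xi\in\Gamma\cap R}e^{\mathrm i\xi\cdot x}$. These frequencies are distinct modulo $2\pi$, so $\langle|\chi|^2\rangle=M$. The function $\chi^2$ has at most $16M$ nonzero Fourier coefficients, and their sum is $M^2$. Thus $\langle|\chi|^4\rangle\ge M^3/16$. Since $|\chi|\le M$, it follows that $\langle|\chi|^3\rangle\ge M^2/16$.

Let $\chi_z=\chi(\cdot-z)$. The functions $\chi_zf_1$ and $\chi_zf_2$ have spectra in $U+R$ and $V+R$. Consider two pairs in $(U+R)\times(V+R)$ with the same difference. By (3.1), their first members differ by an element of $(K+2)R$. So a given difference arises from at most $C_KM$ pairs of lattice points. Since both sets lie in $[-7,7]^2$, the same holds modulo $2\pi$ with a larger constant. Applying the Cauchy–Schwarz inequality to each Fourier coefficient gives
$$\|\chi_zf_1\,\overline{\chi_zf_2}\|\le C_KM^{1/2}\|\chi_zf_1\|\|\chi_zf_2\|.$$

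Lemma 3.1 gives $\langle1_E|\chi_z|^2\rangle\le C\theta_E(k)M$ with an absolute constant. Writing $\mathbb E_z$ for the mean over $z\in\mathbb Z_n^2$, we obtain
$$
\begin{aligned}
\frac{M^2}{16}\langle1_E|f_1f_2|\rangle
&\le\mathbb E_z\big\langle1_E|\chi_z|\,|\chi_zf_1|\,|\chi_zf_2|\big\rangle\\
&\le C_K\theta_E(k)^{1/2}M\;\mathbb E_z\|\chi_zf_1\|\|\chi_zf_2\|\\
&\le C_K\theta_E(k)^{1/2}M^2\|f_1\|\|f_2\|.
\end{aligned}
$$
The last step uses $\mathbb E_z\|\chi_zf\|^2=M\|f\|^2$. ∎

Next we describe sublevel sets that contain no long segment. We use two published facts about globally subanalytic families of sets and functions. In both, the bounds are uniform in the parameters of the family.

* **Cell decomposition and monotonicity** [18]. A bounded planar set in the family is a union of boundedly many points, arcs and bands $\{(s,t):s\in J,\ \gamma_1(s)<t<\gamma_2(s)\}$, with $J$ an open interval and $\gamma_1,\gamma_2\in C^2$. These functions and their derivatives again belong to globally subanalytic families. After boundedly many points are removed, a function of one variable in such a family is continuous and monotone on each remaining interval.
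* **Preparation** ([19]; see also [20, Theorem 1.8.2]). Apart from boundedly many points, the domain of a function $f$ of one variable in the family splits into boundedly many open intervals. On each, either $f\equiv0$, or $C^{-1}\le|f(s)|/(B|s-s_0|^r)\le C$ for some $B>0$, $|r|\le C$ and $s_0$ outside the interval.

Fix $N$. For the rest of this subsection, $F$ is a real trigonometric polynomial of degree at most $N$ in each variable, and
$$
\Omega=\{\xi\in[-\pi,\pi)^2:F(\xi)<0\}\quad\text{contains no closed segment of length }1/\ell.\tag{3.2}
$$
Constants depend only on $N$. The sets $\{F<0\}\cap[-\pi,\pi)^2$ form a globally subanalytic family, with the coefficients of $F$ as parameters.

**Lemma 3.3.** *Under (3.2), $\Omega$ is covered by at most $C$ sets. Each either has diameter at most $C/\ell$ or, after a symmetry of the square, has the form*
$$
T=\{(s,t):s\in X,\ |t-\gamma(s)|\le C\ell^{-2}\gamma''(s)\}.\tag{3.3}
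$$
*Here $X\subset[-\pi,\pi]$ is an interval, and there are $s_0$, $B>0$ and $|r|\le C$ such that, on $X$,*
$$
|\gamma'|\le1,\qquad\gamma''\le C\ell,\qquad s-s_0\ge1/\ell,\qquad
C^{-1}\le\frac{\gamma''(s)}{B(s-s_0)^r}\le C.\tag{3.4}
$$

**Proof.** The set $\Omega$ lies in the closure of its interior, so the closures of its bands cover it. Subdivide the bands so that each $\gamma_i$ satisfies either $|\gamma_i'|\le1$ throughout or $|\gamma_i'|>1$ throughout.

Suppose both boundary functions of a band are of the second kind. Its boundary then consists of two steep graphs and at most two vertical segments. Each of these is a graph over the $t$-axis with slope at most $1$ in modulus. Horizontal cuts through the corners divide the band into boundedly many regions between two such graphs.

After symmetries of the square, it therefore suffices to cover the closures of sets
$$\{s\in J,\ \gamma(s)<t<\gamma(s)+h(s)\},\qquad|\gamma'|\le1,\quad h>0,$$
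that contain no closed segment of length $1/\ell$. After a further subdivision, $h$ is continuous and monotone, and $\gamma''$ is prepared as above. Considering vertical segments shows that $h\le1/\ell$.

Let $X$ consist of the points of $J$ at distance at least $2/\ell$ from both endpoints. The part of the band over $J\setminus X$ is covered by two closed sets of diameter at most $C/\ell$.

Let $s\in X$. By monotonicity, there is an interval $Y\subset J$ of length $1/\ell$, with endpoint $s$, on which $h\ge h(s)$. The chord of $\gamma$ over $Y$ differs from $\gamma$ by at most $\ell^{-2}\max_Y|\gamma''|/8$. If this were less than $h(s)/2$, the chord raised by $h(s)/2$ would lie in the band, which is impossible. Hence
$$h(s)\le\tfrac14\ell^{-2}\max_Y|\gamma''|.$$

In particular, $X$ is empty if $\gamma''\equiv0$. Otherwise $|s-s_0|\ge2/\ell$, so $|\gamma''|$ is comparable to $|\gamma''(s)|$ on $Y$. This gives $h(s)\le C\ell^{-2}|\gamma''(s)|$. Since $\gamma''$ has constant sign and $|\gamma'|\le1$, it also gives $|\gamma''(s)|\le C\ell$. Reflections in the two axes make $s-s_0$ and $\gamma''$ positive. ∎

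**Theorem 3.4.** *Assume (3.2). For every $n$, every $E\subset\mathbb Z_n^2$ and every $f$ with spectrum in $\Omega$,*
$$\langle1_E|f|^2\rangle\le C_N\,\Theta_E(\ell)\,\|f\|^2,$$
*where $C_N$ depends only on $N$.*

**Proof.** Split $f$ into at most $C$ orthogonal parts according to Lemma 3.3. Lemma 3.1 handles the sets of small diameter, because $\theta_E\le\theta_E^{1/2}$. Symmetries of the square preserve $\Gamma$ and the window densities. We may therefore assume that $f$ has spectrum in a set (3.3).

For an interval $I$, let $f_I$ be the part of $f$ whose frequencies $(s,t)$ satisfy $s-s_0\in I$. From now on, intervals are described in the coordinate $s-s_0$.

*Step 1: decomposition.* Let $L_j=2^j/\ell$ and $I_{j,i}=[iL_j,(i+1)L_j)$ for $i,j\ge0$. Expand
$$|f|^2=\sum_{i,i'}f_{I_{0,i}}\overline{f_{I_{0,i'}}}.$$
By (3.4), each $f_{I_{0,i}}$ has spectrum of diameter at most $C/\ell$. By Lemma 3.1, the terms with $|i-i'|\le1$ contribute at most $C\theta_E(\ell)\|f\|^2$ to $\langle1_E|f|^2\rangle$.

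Group each remaining pair according to its largest dyadic ancestors that are neither equal nor adjacent. The remaining terms then sum to
$$
2\operatorname{Re}\sum_{j\ge0}\ \sum_{\substack{i'\ge i+2\\ \lfloor i'/2\rfloor=\lfloor i/2\rfloor+1}}f_{I_{j,i}}\overline{f_{I_{j,i'}}}.
$$
Here $i'-i\in\{2,3\}$. If $r<0$, we regroup the terms with $i=0$. Since $f_{[0,1/\ell)}=0$,
$$
\sum_{j\ge0}f_{[0,L_j)}\overline{f_{[2L_j,4L_j)}}=\sum_{j\ge0}f_{[L_j,2L_j)}\overline{f_{[4L_j,\infty)}}.
$$

In either case we obtain, at each level $j$, a family of pairs $(I,I')$ with $I=I_{j,i}$ for some $i$. The interval $I'$ lies to the right of $I''=I_{j,i+1}$. The intervals at one level have bounded overlap, so
$$
\sum_{(I,I')\text{ at level }j}\|f_I\|\|f_{I'}\|\le C\|f\|^2.\tag{3.5}
$$
Only pairs for which both $I$ and $I'$ meet $X$ contribute. For these, $\overline{I''}\subset X$. In particular $L_j\le2\pi$, so $2^j\le8\ell$.

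Put $\Lambda=B((i+1)L_j)^r$. By (3.4),
$$
\gamma''\ge c\Lambda\ \text{ on }I'',\qquad\gamma''\le C\Lambda\ \text{ on }(I\cup I')\cap X.\tag{3.6}
$$
Indeed, for an original pair with $i\ge1$, all relevant values of $s-s_0$ are comparable to $(i+1)L_j$. Pairs with $i=0$ remain only when $r\ge0$, and they lie in $[0,4L_j)$. Regrouped pairs occur only when $r<0$, and they lie in $[L_j,\infty)$.

*Step 2: a single pair.* Let $\sigma$ be the value of $\gamma'$ at the left endpoint of $I''$, and put
$$\alpha=\int_{I''}\gamma'',\qquad\varepsilon=\frac1{2^j\ell}=\frac{\ell^{-2}}{L_j}.$$
Then $c\Lambda L_j\le\alpha\le2$. By (3.6),
$$\sigma-C\alpha\le\gamma'\le\sigma\ \text{ on }I\cap X,\qquad\gamma'\ge\sigma+\alpha\ \text{ on }I'\cap X.$$
Over both intervals, the vertical thickness of $T$ is at most $C\ell^{-2}\Lambda\le C\varepsilon\alpha$.

Let $U$ and $V$ be the parts of $T\cap[-\pi,\pi]^2$ over $I$ and $I'$. Set
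$$R=\{(s,t):|s|\le\varepsilon,\ |t-\sigma s|\le\varepsilon\alpha\}\subset[-3\varepsilon,3\varepsilon]^2.$$
To verify (3.1), write $\xi-\xi'=(s_1,\sigma s_1+t_1)$ and $\eta-\eta'=(s_2,\sigma s_2+t_2)$. The mean value theorem gives
$$t_1=-\alpha_1s_1+O(\varepsilon\alpha),\qquad t_2=\alpha_2s_2+O(\varepsilon\alpha),$$
with $0\le\alpha_1\le C\alpha$ and $\alpha_2\ge\alpha$. The premise of (3.1) says that $|s_1-s_2|\le4\varepsilon$ and $|t_1-t_2|\le4\varepsilon\alpha$. Therefore
$$(\alpha_1+\alpha_2)|s_2|\le|\alpha_1s_1+\alpha_2s_2|+4\alpha_1\varepsilon\le C\varepsilon\alpha.$$
It follows that $|s_2|,|s_1|\le C\varepsilon$ and $|t_1|\le C\varepsilon\alpha$. This proves (3.1) with $K=C$.

Lemma 3.2 now yields
$$\langle1_E|f_If_{I'}|\rangle\le C\theta_E(2^j\ell)^{1/2}\|f_I\|\|f_{I'}\|.$$
Sum first over each level, using (3.5), and then over $j$. ∎

### 3.2. Spectral bounds

Choose $N$, depending only on $\rho$ and the $g_\nu$, that bounds the degrees of $m$ and $g$. Put $c_0=1/(4C_N)$. We call $E$ **$\ell$-sparse** if $\Theta_E(\ell)\le c_0$. Since $\theta_E(2k)\le\theta_E(k)$, a sufficient condition is
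$$
\theta_E(\ell)\le\frac{c_0^2}{(4+\log_2\ell)^2}.\tag{3.7}
$$
This allows a fixed positive proportion of all pixels to belong to $E$, and requires no smoothness of $E$.

For $\tau>0$, let $E_\tau$ be the set of pixels at which at least one of the $q$ differences has $d_i<\tau$. The blur enters through the finite, nonincreasing function
$$
\mu(\ell)=\inf\{s\ge0:\ m\le s\,g\text{ on some closed segment of length }1/\ell\text{ in }\mathbb R^2\}.
$$

**Theorem 3.5.** *Under the assumptions of Section 2, let $E_\tau$ be $\ell$-sparse. Put $\mu=\mu(\ell)$ and*
$$w_*=\min\Big\{\frac{w(\tau)}3,\frac{\mu}{2\beta}\Big\},\qquad d_*=\min\Big\{\frac\tau3,\frac{\mu}{2(\mu+\beta)}\Big\}.$$
*Then*
$$
S_1\succeq\beta w_*G^TG,\qquad S_2\succeq\beta d_*I.\tag{3.8}
$$
*Let $w_e=\max\{w_{\min},w_*\}$ and $d_e=\max\{d_{\min},d_*\}$. For positive $\omega\ge w_{\min}$ and $\bar d\ge d_{\min}$, all eigenvalues satisfy*
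$$
\frac{w_e}{w_e+\omega-w_{\min}}\le\lambda(P_1^{-1}H)\le\max\Big\{1,\frac{w_{\max}}\omega\Big\},\tag{3.9}
$$
$$
\frac{d_e}{d_e+\bar d-d_{\min}}\le\lambda(P_2^{-1}H)\le\max\Big\{1,\frac{d_{\max}}{\bar d}\Big\}.\tag{3.10}
$$

The lower bounds are never smaller than the standard ones, $w_{\min}/\omega$ and $d_{\min}/\bar d$. When $\mu>0$, they stay bounded away from zero as $d_{\min}\to0$, uniformly in $n$.

**Proof.** If $\mu=0$, (3.8) is trivial. Otherwise take $F=m-\mu g$ in (3.2). On a closed segment in $\Omega$ we have $g>0$ and $\max m/g<\mu$. By the definition of $\mu$, no such segment has length $1/\ell$, so (3.2) holds.

Write $E=E_\tau$, let $\Pi$ be the Fourier projection onto $\Omega$, and put $\Pi^\perp=I-\Pi$. Theorem 3.4 gives $\|\Pi1_E\|=\|1_E\Pi\|\le1/2$. Hence, for every $z$,
$$\|\Pi z\|^2\le\big(\tfrac12\|1_Ez\|+\|1_{E^c}z\|\big)^2\le\tfrac12\|z\|^2+\tfrac32\|1_{E^c}z\|^2,$$
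and so
$$
\|z\|^2\le3\|1_{E^c}z\|^2+2\|\Pi^\perp z\|^2.\tag{3.11}
$$
This extends componentwise to vectors with $q$ components per pixel. Since $m\ge\mu g$ outside $\Omega$, we also have
$$
\mu\|\Pi^\perp Gu\|^2\le2\|Au\|^2.\tag{3.12}
$$

Taking $z=Gu$ in (3.11) gives
$$\beta\|Gu\|^2\le\frac3{w(\tau)}\,\beta u^*G^TWGu+\frac{2\beta}\mu\,2\|Au\|^2\le\frac{u^*S_1u}{w_*}.$$
Next, for any $u$ and $y$, (3.12) and the Cauchy–Schwarz inequality give
$$\|\Pi^\perp y\|^2\le\big(\|y-Gu\|+\|\Pi^\perp Gu\|\big)^2\le\Big(\frac1\beta+\frac1\mu\Big)\big(\beta\|y-Gu\|^2+2\|Au\|^2\big).$$
Also $\|1_{E^c}y\|^2\le y^*Dy/\tau$. Taking $z=y$ in (3.11) therefore gives $\beta d_*\|y\|^2\le Q(u,y)$. This proves (3.8).

Both inequalities in (3.8) remain true with $w_e$ and $d_e$, by the formula for $S_1$ and by (2.1). Moreover,
$$\hat S_1\preceq S_1+\beta(\omega-w_{\min})G^TG,\qquad\hat S_2\preceq S_2+\beta(\bar d-d_{\min})I.$$
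Together with Proposition 2.1, these inequalities give the lower bounds in (3.9) and (3.10).

For the upper bounds, $S_1\preceq\max\{1,w_{\max}/\omega\}\hat S_1$ is immediate. The corresponding inequality for $S_2$ follows from $S_2-\beta D=\hat S_2-\beta\bar dI\succeq0$. ∎

The gain does not depend on a particular Schur complement approximation.

**Corollary 3.6.** *Under the assumptions of Theorem 3.5, let $H_*$ be (1.1) with $D$ replaced by $D+d_*I$. For every symmetric positive definite $P$, the ordered eigenvalues satisfy*
$$\tfrac12\lambda_j(P^{-1}H_*)\le\lambda_j(P^{-1}H)\le\lambda_j(P^{-1}H_*)\qquad\text{for all }j.$$

**Proof.** The form of $H_*$ is $Q+\beta d_*\|y\|^2$, which lies between $Q$ and $2Q$ by (3.8). Apply the Courant–Fischer theorem. ∎

**Remark 3.7.** (a) Suppose $E_\tau$ becomes $\ell$-sparse after $k$ entries of $D$ are raised to $\tau$. This changes each Schur complement by a matrix of rank at most $k$. Thus (3.8) holds on subspaces of codimension at most $k$, and the lower bounds (3.9) and (3.10) each hold for all but $k$ eigenvalues.

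(b) Theorem 3.5 also holds for reflective boundary conditions with first-order differences, provided $a$ is even in each variable and the reflected edge set is $\ell$-sparse in $\mathbb Z_{2n}^2$. To see this, extend $u$ and $D$ by reflection, and extend $y$ with the same symmetries as $Gu$. On differences across a mirror, set $y_i=0$ and $d_i=\tau$. Then $Q$, $\|Gu\|^2$ and $\|y\|^2$ are all multiplied by $4$, so (3.8) carries over.

### 3.3. Optimality

We use the Turán–Nazarov inequality [21]. If $f(t)=\sum_{k=1}^Mc_ke^{\mathrm i\lambda_kt}$ with real $\lambda_k$, and $J'$ is a subset of positive measure of a bounded interval $J$, then
$$
\sup_J|f|\le\big(C|J|/|J'|\big)^{M-1}\sup_{J'}|f|\tag{3.13}
$$
with an absolute constant $C$. The test vector below is a lattice version of Knapp's example from Fourier restriction theory.

**Theorem 3.8.** *There are $\ell_0$ and $c>0$, depending only on $\rho$ and the $g_\nu$, with the following property. Let $\ell\ge\ell_0$, $0<\delta<\tau$ and $\mu=\mu(\ell)$. Let $\mathcal D$ be the class of $D$ with $\delta\le d_i\le\tau$ for which $E_\tau$ is $\ell$-sparse, and put*
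$$\kappa_1=1+\frac{w(\tau)}{w(\delta)+\mu/\beta},\qquad\kappa_2=1+\frac{\tau}{\delta+\mu/(\mu+\beta)}.$$

*(i) With $\omega=w(\tau)$ and $\bar d=\tau$, every $D\in\mathcal D$ satisfies $\kappa(P_j^{-1}H)\le4\kappa_j$ for $j=1,2$.*

*(ii) For all sufficiently large $n$, some $D\in\mathcal D$ with entries in $\{\delta,\tau\}$ satisfies $\kappa(P_j^{-1}H)\ge c\kappa_j$ for $j=1,2$. This holds for every choice in (2.3) of symmetric positive definite $\hat S_j$ commuting with pixel translations.*

**Proof.** (i) By (3.9), $\kappa(P_1^{-1}H)\le1+w(\tau)/w_e$. Either $w_e\ge w(\tau)/3$, or
$$w_e\ge\max\{w(\delta),\mu/(2\beta)\}\ge\tfrac13\big(w(\delta)+\mu/\beta\big).$$
This gives the bound for $P_1$. The same argument with (3.10) treats $P_2$.

(ii) Put $\mu'=\mu+\beta w(\delta)>\mu$. There is a segment
$$\Sigma=\{\xi_0+te/\ell:|t|\le\tfrac12\},\qquad|e|=1,$$
with $\max_\Sigma m<\mu'\max_\Sigma g$. The inequality is strict, so we may perturb $e$ to make $e_2/e_1$ irrational.

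Fix a nonzero $\zeta\in C_c^\infty(-1,1)$ with $\zeta\ge0$, and a constant $\varepsilon\in(0,1]$ to be chosen. On $\mathbb Z^2$, define
$$u(x)=e^{\mathrm i\xi_0\cdot x}\,\zeta\Big(\frac{e\cdot x}{\varepsilon\ell}\Big)\,1_{\{|x_2|\le T\}}.$$
The support $E$ of $Gu$ is finite and lies in a strip of width $2\varepsilon\ell+C$. For fixed $T$ and large $n$, each window of side at most $8\ell^2$ meets at most one periodic copy of $E$. Hence $\theta_E(2^j\ell)\le C2^{-j}(\varepsilon+1/\ell)$ whenever $2^j\le8\ell$. Choose $\varepsilon$ and $\ell_0$, depending only on $\rho$ and the $g_\nu$, so that this makes $E$ $\ell$-sparse.

Let $f$ be one of the stencils $a,g_1,\dots,g_q$. Except at a number of pixels bounded independently of $T$,
$$(f*u)(x)=e^{\mathrm i\xi_0\cdot x}\,\Phi_f(e\cdot x)\,1_{\{|x_2|\le T\}},\qquad
\Phi_f(t)=\sum_jf_je^{-\mathrm i\xi_0\cdot j}\zeta\Big(\frac{t-e\cdot j}{\varepsilon\ell}\Big).$$
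The sum $\sum_{x_1}|\Phi_f(e\cdot x)|^2$ is a continuous $|e_1|$-periodic function of $e_2x_2$. Weyl's equidistribution theorem and Plancherel's identity therefore give
$$
\lim_{T\to\infty}\frac1T\sum_x|(f*u)(x)|^2=K\int_{\mathbb R}|\hat f(\xi_0+te/\ell)|^2\,|\hat\zeta(\varepsilon t)|^2\,dt,
$$
where $K>0$ does not depend on $f$.

This integral is comparable to $\max_\Sigma|\hat f|^2$. For the upper bound, (3.13) gives $|\hat f(\xi_0+te/\ell)|\le C(1+|t|)^C\max_\Sigma|\hat f|$, and $\hat\zeta$ decays rapidly. For the lower bound, $|\hat\zeta(\varepsilon t)|\ge c$ on $J=[-\frac12,\frac12]$. Apply (3.13) to the subset of $J$ on which $|\hat f(\xi_0+te/\ell)|^2$ is at most twice its mean; this subset has measure at least $\frac12$.

Consequently, for large $T$,
$$Gu\ne0,\qquad2\|Au\|^2\le C\mu'\|Gu\|^2.$$
Fix such a $T$. Take $n$ so large that no convolution wraps around, $E$ is $\ell$-sparse, and some translate $u'$ of $u$ has $Gu'$ supported outside $E$. Set $d_i=\delta$ on $E$ and $d_i=\tau$ elsewhere. Then
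$$u^*S_1u\le C\big(\mu+\beta w(\delta)\big)\|Gu\|^2,\qquad u'^*S_1u'\ge\beta w(\tau)\|Gu\|^2,$$
while $u^*\hat S_1u=u'^*\hat S_1u'$. Comparing Rayleigh quotients, and using $\kappa\ge1$, proves the claim for $P_1$.

For $P_2$, put $y=Gu$ and $y'=Gu'$. Then
$$y^*S_2y\le\min\{Q(u,y),Q(0,y)\}\le C\beta\Big(\delta+\frac\mu{\mu+\beta}\Big)\|y\|^2,$$
whereas $y'^*S_2y'\ge\beta\tau\|y\|^2$. The same comparison applies. ∎

**Remark 3.9.** If $\hat a$ has a real zero, then $\mu(\ell)\to0$ as $\ell\to\infty$. Theorem 3.8(ii) then gives matrices $D$ with $\kappa(P_1^{-1}H)\ge c\,w(\tau)/w(\delta)$. For large $n$, the same entries can be rearranged so that the pixels of $E_\tau$ are far apart, which makes $E_\tau$ $\lceil2/c_0\rceil$-sparse. If $\mu(\lceil2/c_0\rceil)>0$, Theorem 3.5 then bounds the condition number independently of $\delta$. So no estimate that uses only the values of the $d_i$, together with any information on $A$, $G$ and $\beta$, can imply Theorem 3.5.

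### 3.4. Dependence on the blur

Let $p$ be the supremum, over points $\xi$ and unit vectors $e$, of the order of vanishing of $t\mapsto\hat a(\xi+te)$ at $t=0$. A nonzero exponential sum with $M$ terms has only zeros of order less than $M$. Thus $p=\infty$ exactly when $\hat a$ vanishes on a whole line.

**Proposition 3.10.** *If $p=\infty$, then $\mu(\ell)=0$ for all $\ell$. Otherwise*
$$c_a\ell^{-2p}\le\mu(\ell)\le C_a\ell^{-2p},$$
*with positive constants depending on $a$ and the $g_\nu$.*

**Proof.** The first statement is immediate. Let $p<\infty$. By periodicity and compactness, $\sum_{j\le p}|\partial_e^j\hat a(\xi)|$ has a positive minimum over $\xi$ and $e$. Taylor's formula and the equivalence of norms on polynomials of degree at most $p$ give
$$\max_\Sigma|\hat a|\ge c_a\ell^{-p}-C_a\ell^{-p-1}$$
on every segment $\Sigma$ of length $1/\ell$. Since $g$ is bounded, the lower bound follows for large $\ell$.

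If $p\ge1$, take a segment centred at a zero of order $p$, in the corresponding direction. At that zero $g>0$, because $\hat a(0)\ne0$. This gives the upper bound for large $\ell$. Monotonicity and finiteness of $\mu$ cover the remaining $\ell$, and the upper bound for $p=0$. ∎

**Corollary 3.11.** *Let $p<\infty$, $t\ge1$ and $\alpha>0$, and suppose that $\theta_{E_\tau}(k)\le(t/k)^\alpha$ for all $k$. Then $P_1$ with $\omega=1$ satisfies (1.2). PCG reduces the energy norm of the error by a factor $\epsilon\in(0,1)$ in*
$$O\big((1+\tau^{-1/2}+\beta^{1/2}t^p)\log(2/\epsilon)\big)$$
*steps, each costing $O(n^2\log n)$ operations. The constants depend only on $a$, the $g_\nu$ and $\alpha$.*

**Proof.** We have $\Theta_{E_\tau}(\ell)\le(t/\ell)^{\alpha/2}/(1-2^{-\alpha/2})$. So $E_\tau$ is $\ell$-sparse for $\ell=\lceil C_\alpha t\rceil$, where $C_\alpha$ depends only on $\alpha$ and $c_0$. By (3.9),
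$$\kappa(P_1^{-1}H)\le1+1/w_*\le4+3/\tau+2\beta/\mu(\ell).$$
Now apply Proposition 3.10 and the standard PCG error estimate. ∎

When $p=\infty$, Theorem 3.8 shows that sparsity in square windows does not give a contrast-independent bound. This case includes separable kernels whose symbol has a zero. For those, a condition on rows and columns suffices.

**Theorem 3.12.** *Let $G_1,G_2$ be the first-order differences along the two axes. Let $a=a^{(1)}\otimes a^{(2)}$, with nonnegative factors of sum $1$, and put*
$$\mu_\nu=\min_{|J|=1/\ell}\ \max_J|\hat a^{(\nu)}|^2,$$
*the minimum being over closed intervals. Then $\mu_\nu\ge c\ell^{-4\rho}$.*

*There is $c_1=c_1(\rho)>0$ with the following property. Suppose that, for $\nu=1,2$, among any $\ell$ cyclically consecutive differences of $G_\nu$ along a grid line in direction $\nu$, at most $c_1\ell$ have $d_i<\tau$. Then (3.8)–(3.10) hold with*
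$$w_*=c\min\{w(\tau),\mu_1\mu_2/\beta\},\qquad d_*=w_*/4.$$

**Proof.** The bound on $\mu_\nu$ follows from (3.13) and $\hat a^{(\nu)}(0)=1$.

Let $\Omega_\nu=\{t\in\mathbb R/2\pi\mathbb Z:|\hat a^{(\nu)}(t)|^2<\mu_\nu/4\}$. This set consists of at most $2\rho$ arcs, each of length at most $1/\ell$. Since $\mu_\nu\le1$ and $|\hat a^{(\nu)}(t)-1|\le\rho|t|$, it has distance at least $1/(2\rho)$ from $0$. Thus $g(\xi)\le8\le C|\hat g_\nu(\xi)|^2$ when $\xi_\nu\in\Omega_\nu$.

If $\xi_1\notin\Omega_1$ and $\xi_2\notin\Omega_2$, then $m\ge\mu_1\mu_2\,g/64$. Let $\Pi_\nu$ be the Fourier projection onto $\{\xi_\nu\in\Omega_\nu\}$. It follows that
$$\|Gu\|^2\le\frac{128}{\mu_1\mu_2}\|Au\|^2+C\sum_\nu\|\Pi_\nu G_\nu u\|^2.$$

Let $E^{(\nu)}$ be the set of differences of $G_\nu$ with $d_i<\tau$. The one-dimensional Lemma 3.1, applied to each arc on each grid line, gives $\|\Pi_\nu1_{E^{(\nu)}}\|^2\le Cc_1$. Hence
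$$\sum_\nu\|\Pi_\nu G_\nu u\|^2\le Cc_1\|Gu\|^2+\frac2{w(\tau)}u^*G^TWGu.$$
For small $c_1$, the term containing $c_1$ can be absorbed. This proves $S_1\succeq\beta w_*G^TG$, and we may assume $w_*\le1$.

Finally, $Q(u,y)\ge\beta\|Gu-y\|^2$ and $Q(u,y)\ge\beta w_*\|Gu\|^2$. The triangle inequality gives $\beta\|y\|^2\le4Q(u,y)/w_*$. This completes (3.8), from which (3.9) and (3.10) follow as before. ∎

## 4. Examples

In both examples $G$ consists of first-order differences, and we use $P_1$ with $\omega=1$.

**Example 4.1 (disc blur of radius one).** The five-point average has symbol
$$\hat a(\xi)=(1+2\cos\xi_1+2\cos\xi_2)/5.$$
It vanishes on the curve $\cos\xi_1+\cos\xi_2=-\frac12$, so the smallest singular value of $A$ tends to zero as $n\to\infty$.

The gradient does not vanish on this curve. The second derivative in the tangent direction $(\sin\xi_2,-\sin\xi_1)$ equals
$$-\tfrac25(\cos\xi_1+\cos\xi_2)(1-\cos\xi_1\cos\xi_2),$$
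which is nonzero there. Thus $p=2$.

For fixed $\beta$ and $\tau$, Theorem 3.8 shows that the worst condition number over $\mathcal D$ has exact order $\min\{\delta^{-1},\ell^4\}$ for large $\ell$ and $n$. For edge sets as in Corollary 3.11, PCG needs $O(t^2\log(2/\epsilon))$ steps, whatever the image size and the weights on the edges.

**Example 4.2 (box and horizontal motion blur).** A one-dimensional uniform kernel has only simple zeros, so $\mu_\nu\ge c\ell^{-2}$. Suppose that each row has at most $t$ horizontal differences with $d_i<\tau$, and each column at most $t$ such vertical differences, where $1\le t\le c_1n$.

Theorem 3.12 with $\ell=\lceil t/c_1\rceil$ gives
$$\kappa(P_1^{-1}H)\le C(1+1/\tau+\beta t^4)$$
for the box blur. For uniform horizontal motion blur $\mu_2=1$, and $t^4$ improves to $t^2$.

## 5. Concluding remarks

For a finitely supported periodic blur and sparse edges, the worst-case condition number under decomposition-based preconditioning with translation-invariant Schur complement approximations is governed by $\mu(\ell)$, the size of the blur symbol on short line segments. Theorems 3.5 and 3.8 determine it up to a constant factor for large windows and images. In that regime it is bounded independently of the contrast exactly when the symbol vanishes on no line.

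The results have three limitations. The threshold $c_0$ depends on the support radius and is not made explicit. Sparsity is a hypothesis on the current Newton iterate, and we do not prove that the iteration preserves it. Finally, we do not know whether the logarithm in (3.7) is necessary, although it does not appear for the edge sets of Corollary 3.11.
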